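# Sharp Data Set Sizes for the Significativity of Bounded-Degree Agreement Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significativity of an agreement value is the probability that a random matrix has a lower agreement. Casagrande, Fabris, Girometti, and Pagliarini defined it both over the $n\times n$ confusion matrices of $m$ tests and over the $n\times n$ probability matrices. They proved that, for scale-invariant o-minimal measures, the former index tends to the latter as $m$ grows. This work determines how large $m$ must be in terms of $n$ for the scale-invariant measures whose sublevel sets are described by a fixed number of polynomials of degree at most $d$, where $d\ge 2$ is fixed. For $m\ge n^2$, the worst-case difference between the two indices has order $\min\{1,n^3/m\}$. When both $n$ and $m/n^2$ tend to infinity, it equals $2\Phi\big(\sqrt{d-1}\,n^3/(4m)\big)-1+o(1)$, where $\Phi$ is the standard normal distribution function. Explicit monotone measures built from Laguerre polynomials attain this value. In the same regime, adding $1/2$ to every cell moves the threshold from $n^3$ to $n^{5/2}$ and, if $d\ge3$, no pseudo-count in $[0,1]$ lowers this order.

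## 1 Introduction

Two classifiers that assign $m$ entries to $n$ classes produce an $n\times n$ confusion matrix. An agreement measure, such as Cohen's $\kappa$ [4], condenses this matrix into one number. To interpret that number, Casagrande, Fabris, Girometti, and Pagliarini [3] introduced two significativity indices. The first is the fraction of the confusion matrices of $m$ tests that have a lower agreement. The second is the corresponding fraction, in volume, of the probability matrices.

The second index does not depend on $m$, so it can be tabulated once for each measure and number of classes. The main theorem of [3] supports this use: for scale-invariant o-minimal measures, the first index converges to the second as $m$ tends to infinity. The theorem fixes $n$ and gives no rate, and the experiments in [3] show large differences on small data sets. How many tests are needed before one index can replace the other?

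This work answers the question in the worst case over the measures described by a fixed number of polynomials of degree at most $d$, for any fixed $d\ge2$. These include Cohen's $\kappa$, its weighted versions, Scott's $\pi$ and, for $d\ge4$, the scale-invariant adjusted Rand index. There are three results.

First, the worst-case difference has order $\min\{1,n^3/m\}$ for all $m\ge n^2$ (Theorems 2 and 8). Thus, a large number of tests per cell is not enough: the number of tests per cell must be large compared with the number of classes. The lower bound holds even for symmetric measures that increase whenever an error is corrected. The scale-invariant adjusted Rand index also has a non-vanishing error when $m$ is proportional to $n^3$.

Second, when $n$ and $m/n^2$ tend to infinity, the worst-case difference is

$$2\Phi\!\left(\frac{\sqrt{d-1}}{4}\cdot\frac{n^3}{m}\right)-1+o(1),$$

and we construct measures that attain it (Theorem 9 and Corollary 11).

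Third, in the same regime, we determine how much can be gained by adding a pseudo-count $a\in[0,1]$ to every cell before evaluating the measure. The value $1/2$, used for log odds by Haldane [8] and Anscombe [1], is the only constant that changes the order of the threshold, and it lowers it to $n^{5/2}$. For $d\ge3$, this order is optimal even if $a$ may depend on $n$ and $m$.

The problem is one of counting lattice points in high dimension. Davenport's principle [5] bounds the counting error by the volumes of coordinate projections. On our simplex, its leading term amounts to an error of order $n^4/m$. For convex polynomial sublevel sets, bounds in terms of intrinsic volumes are given in [11]. Limit theorems for a single additive statistic of a random composition are classical (e.g., see [9]), and our Lemma 7 is of that type. We are not aware of an earlier result that gives the correct dependence on the dimension, or the exact limit, uniformly over all polynomials of a given degree.

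The proofs borrow some ideas from the study of polynomial threshold functions. The rotation argument in Lemma 3 is due to Kane [10, Lemma 9]. Lemma 3 itself is an analogue, for exponential variables, of the average sensitivity bound conjectured on the Boolean cube by Gotsman and Linial [7] and proved in the recent preprint [14], which we do not use. Replacing one variable at a time, and combining matched moments with anti-concentration, are familiar from invariance principles [13].

Section 2 fixes the notation. Section 3 proves the upper bound, and Section 4 constructs the examples that match it. Section 5 gives the exact worst-case error and studies pseudo-counts. Section 6 lists the limits of the results. The longest proof is in Appendix A.

## 2 Basic Notions and Notation

We write $\mathcal C_{R,l}$ for the set of the weak compositions of $R$ in $l$ parts and $\Delta^{(l-1)}$ for the probability simplex in $\mathbb R^l$. Throughout, $n\ge2$, $m\ge n^2$, and

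$$k=n^2,\qquad \lambda=m/k\ge1 .$$

We identify $n\times n$ matrices with vectors in $\mathbb R^k$, whose coordinates we call *cells*. The confusion matrices form the set $\mathcal M_{n,m}=\mathcal C_{m,k}$, and the probability matrices form the set $\mathcal P_n=\Delta^{(k-1)}$.

An *agreement measure* is a function $\sigma:\mathcal P_n\to\mathbb R$. It is evaluated on $M\in\mathcal M_{n,m}$ as $\sigma(M/m)$, which is the scale invariance assumed in the convergence theorem of [3]. More generally, for a *pseudo-count* $a\in[0,1]$, let $T_a(M)$ be the probability matrix with cells $(M_i+a)/(m+ak)$. We set

$$\varrho^{a}_{\sigma,n,m}(c)=\frac{|\{M\in\mathcal M_{n,m}\mid\sigma(T_a(M))<c\}|}{|\mathcal M_{n,m}|},\qquad \rho_{\sigma,n}(c)=\mathbb P(\sigma(\Pi)<c),$$

where $\Pi$ is uniform on $\mathcal P_n$. The two indices of [3] are $\varrho^0_{\sigma,n,m}$ and $\rho_{\sigma,n}$. For $a>0$, $\varrho^a_{\sigma,n,m}$ is the first of these indices for the smoothed measure $\sigma\circ T_a$.

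The Euclidean norm of a vector is $|\cdot|$, and the $L^2$ norm of a random variable is $\|\cdot\|$. The letter $C$ denotes positive constants that depend at most on the degree bound $d$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote orders in probability. Finally,

$$\Psi(b)=2\Phi(b/2)-1,\qquad \Psi(\infty)=1 .$$

### 2.1 Formats and Proper Measures

A subset of a simplex has *format* $(d,s)$ if membership in it is determined by the signs, in $\{-,0,+\}$, of at most $s$ real polynomials of degree at most $d$. By multiplying monomials by powers of $\sum_i x_i$ and discarding zero polynomials, we may assume that these polynomials are non-zero and homogeneous of degree $d$.

An agreement measure has format $(d,s)$ if all the sets $\{P\in\mathcal P_n\mid\sigma(P)<c\}$ do. We study the worst-case error

$$D^a_{d,s}(n,m)=\sup_{\sigma\text{ of format }(d,s)}\ \sup_{c\in\mathbb R}\ \big|\varrho^a_{\sigma,n,m}(c)-\rho_{\sigma,n}(c)\big| .$$

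**Example 1.** A quotient of two polynomials of degree at most $d$, extended by any constant where the denominator vanishes, has format $(d,2)$. Hence, Cohen's $\kappa$, every weighted $\kappa$, and Scott's $\pi$ have format $(2,2)$ for all $n$.

Lower bounds are more informative when they are attained by functions that do measure agreement. We call $\sigma:\mathcal P_n\to[0,1]$ *proper* if:

- it is continuous, and invariant under transposition and under relabelling of the classes;
- it equals $1$ exactly on the diagonal matrices;
- it strictly increases when mass moves from an off-diagonal cell to a diagonal one.

**Example 2.** Let $q$ be a polynomial of degree at most $d$ that vanishes at $0$ and is strictly increasing on $[0,\infty)$. Then

$$\sigma_q(P)=\Big(1+\frac1k\sum_{i\ne j}q\big(k\,P(i,j)\big)\Big)^{-1}$$

is proper and has format $(d,1)$.

### 2.2 Exponential Variables and Laguerre Polynomials

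From now on, $X_1,X_2,\dots$ are independent exponential variables of mean $1$. The vector $(X_1,\dots,X_l)/\sum_{i\le l}X_i$ is uniform on $\Delta^{(l-1)}$ and independent of $\sum_{i\le l}X_i$.

The Laguerre polynomials $L_0=1$, $L_1=1-x$, $L_2=1-2x+x^2/2,\dots$ are orthonormal for the law of $X_1$. They satisfy $L_j(0)=1$ and

$$xL_j'(x)=j\big(L_j(x)-L_{j-1}(x)\big),\qquad \sum_{j\ge0}L_j(x)t^j=\frac{e^{-xt/(1-t)}}{1-t}\tag{1}$$

(e.g., see [15, §5.1]). We also need the following case of the Carbery–Wright inequality for log-concave measures.

**Theorem 1** ([2, Theorem 8]). *Let $p$ be a non-zero polynomial of degree at most $d$ in $l$ variables, and let $X=(X_1,\dots,X_l)$. For every $\varepsilon>0$,*

$$\mathbb P\big(|p(X)|\le\varepsilon\|p(X)\|\big)\le C\varepsilon^{1/d},$$

*where $C$ does not depend on $l$.*

## 3 A Cubic Upper Bound

**Theorem 2.** *For all $d,s\ge1$, $n\ge2$, and $m\ge n^2$,*

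$$D^0_{d,s}(n,m)\le Cs\,\frac{n^3}{m}.$$

We turn a random probability matrix into a random confusion matrix one cell at a time. Bounding each step separately would give an error of order $k/\lambda=n^4/m$. The missing factor $n$ is saved because, along most coordinate directions, a polynomial has no nearby root.

### 3.1 Roots along the Coordinate Directions

**Lemma 3.** *Let $p$ be a non-zero polynomial of degree at most $d$ in $l$ variables. Let $r_i$ be the least non-negative root of $t\mapsto p(X_1,\dots,X_{i-1},t,X_{i+1},\dots,X_l)$, with $r_i=\infty$ if there is none. Then*

$$\sum_{i=1}^l\mathbb E\,(1+r_i)^{-2d}\le C\sqrt l .$$

*Proof.* Almost surely $p(X)\neq0$, so we can define $\Gamma\ge0$ by

$$\Gamma^2=\sum_i X_i\,\frac{(\partial_ip(X))^2}{p(X)^2}.$$

We first show, by Kane's argument, that

$$\mathbb P(\Gamma>t)\le C/t\qquad\text{for all }t>0.\tag{2}$$

We may assume $t\ge4d$. Write $X_i=(z_{2i-1}^2+z_{2i}^2)/2$, where $z$ is a standard Gaussian vector. Then $p(X)=\tilde p(z)$ for a polynomial $\tilde p$ of degree at most $2d$, and $|\nabla\tilde p(z)|^2/\tilde p(z)^2=2\Gamma^2$.

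Let $z'$ be an independent copy of $z$, and let $f(\theta)=\tilde p(z\cos\theta+z'\sin\theta)$. Almost surely, $e^{2d\mathrm i\theta}f(\theta)$ is a non-zero polynomial in $e^{\mathrm i\theta}$ of degree at most $4d$. Summing over its roots $\zeta$, with multiplicity,

$$|f'(\theta)/f(\theta)|\le 2d+\sum_\zeta|e^{\mathrm i\theta}-\zeta|^{-1}.$$

If the left side exceeds $t$, then $e^{\mathrm i\theta}$ lies within $8d/t$ of a root. This happens for a fraction at most $C/t$ of the angles. By rotation invariance, the law of $f'(\theta)/f(\theta)$ does not depend on $\theta$. Hence $\mathbb P(|f'(0)/f(0)|>t)\le C/t$.

Given $z$, the ratio $f'(0)/f(0)$ is centred normal with variance $2\Gamma^2$. When $\Gamma>t$, its absolute value therefore exceeds $t$ with probability at least $1/4$. This proves Eq. 2, and integration gives

$$\mathbb E\min\{l,\Gamma^2\}=\int_0^{\sqrt l}2t\,\mathbb P(\Gamma>t)\,dt\le C\sqrt l.\tag{3}$$

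Next, let $g$ be a non-zero univariate polynomial of degree at most $d$ with a root $r\ge0$. We claim that

$$(1+r)^{-2d}\le C\int_0^\infty\min\Big\{1,\frac{t\,g'(t)^2}{g(t)^2}\Big\}e^{-t}\,dt.\tag{4}$$

Normalise $g$ so that $\max_{[1,2]}|g|=1$, and put $A=(\int_1^2g'^2)^{1/2}$. All norms on polynomials of bounded degree are equivalent. Thus $|g'|\le C$ on $[1,2]$, and $|g'(t)|\le CA(1+t)^{d-1}$ for $t\ge0$. Integrating the latter bound from $r$ to a point of $[1,2]$ where $|g|=1$ gives $1\le CA(1+r)^d$. On $[1,2]$, the minimum in Eq. 4 is at least $\min\{1,g'^2\}\ge g'^2/C$. So the integral is at least $A^2/C$, and Eq. 4 follows.

Finally, we apply Eq. 4 in each coordinate, conditionally on the other coordinates:

$$\sum_i\mathbb E(1+r_i)^{-2d}\le C\,\mathbb E\sum_i\min\Big\{1,\frac{X_i(\partial_ip(X))^2}{p(X)^2}\Big\}\le C\,\mathbb E\min\{l,\Gamma^2\}.$$

Eq. 3 concludes the proof. ∎

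### 3.2 Discretising One Cell at a Time

Fix integers $R\ge l\ge2$. Let $RY$ be the first part of a uniform element of $\mathcal C_{R,l}$, and let $U$ be the first coordinate of a uniform point of $\Delta^{(l-1)}$.

**Lemma 4.** *For every $u\in[0,1]$, both $\mathbb P(Y\ge u)$ and $\mathbb P(Y>u)$ differ from $\mathbb P(U>u)=(1-u)^{l-1}$ by at most $C(l/R)e^{-lu/4}$.*

*Proof.* Let

$$F(v)=\prod_{j=1}^{l-1}\Big(1-\frac{Rv}{R+j}\Big).$$

For $y\in\{0,\dots,R+1\}$, we have $\mathbb P(RY\ge y)=\binom{R-y+l-1}{l-1}/\binom{R+l-1}{l-1}=F(y/R)$. Hence each of the two probabilities equals $F(v)$ for some $v\in[u,u+1/R]$.

On $[0,1+1/R]$, every factor of $F(v)$ lies in $[0,e^{-v/2}]$, so $|F'(v)|\le le^{-(l-2)v/2}$. Moreover, every factor of $F(u)$ lies between $1-u$ and $1-u+lu/R$. Therefore

$$|F(v)-(1-u)^{l-1}|\le\frac lR(1+lu)e^{-(l-2)u/2}\le C\frac lRe^{-lu/4}.\qquad∎$$

**Lemma 5.** *Let $S\subseteq\Delta^{(l-1)}$ have format $(d,s)$. Independently of $Y$ and $U$, choose a vertex $e_i$ of the simplex uniformly, and then a uniform point $y$ of the opposite facet. Then $Ue_i+(1-U)y$ is uniform on the simplex, and*

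$$\big|\mathbb P\big(Ye_i+(1-Y)y\in S\big)-\mathbb P\big(Ue_i+(1-U)y\in S\big)\big|\le Cs\,\frac{\sqrt l}R .$$

*Proof.* The first claim follows from the exponential representation in Section 2.2. For the second, realise $y$ as $(X-X_ie_i)/\Sigma_i$, where $\Sigma_i=\sum_{j\ne i}X_j$.

Let $p$ be one of the non-zero homogeneous polynomials that describe $S$. The segment from $y$ to $e_i$ contains $X/\sum_jX_j$, where $p$ almost surely does not vanish. So the set $\mathcal Z_{p,i}$ of the roots of $u\mapsto p(ue_i+(1-u)y)$ in $[0,1]$ has at most $d$ elements.

On the segment, the indicator of $S$ is a constant plus a combination of the functions $\mathbf 1_{u\ge u_0}$ and $\mathbf 1_{u>u_0}$, with coefficients in $\{-1,0,1\}$, where $u_0$ ranges over $\bigcup_p\mathcal Z_{p,i}$. By Lemma 4 and averaging over $i$, the difference in the statement is at most

$$\frac CR\sum_p\sum_{i=1}^l\mathbb E\sum_{u_0\in\mathcal Z_{p,i}}e^{-lu_0/4}.$$

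Fix $p$ and consider the sum over $i$. The roots $u_0>1/2$ contribute at most $dle^{-l/8}\le C$. The events $\Sigma_i>2l$ have probability at most $1/l$ by Chebyshev's inequality, so they contribute at most $d$.

In the remaining case, homogeneity shows that $\Sigma_iu_0/(1-u_0)$ is a root of the $i$-th univariate polynomial in Lemma 3. Thus $r_i\le4lu_0$, and

$$e^{-lu_0/4}\le e^{-r_i/16}\le C(1+r_i)^{-2d}.$$

By Lemma 3, these roots contribute at most $C\sqrt l$. ∎

*Proof of Theorem 2.* We may assume $\lambda\ge8$, since otherwise $n^3/m>1/8$. Let $S\subseteq\mathcal P_n$ have format $(d,s)$. Take a uniform $M\in\mathcal M_{n,m}$ and reveal its cells in an independent uniform order.

For $1\le l\le k$, let $R_l$ be the sum of the last $l$ cells. Build a matrix by keeping the first $k-l$ cells and replacing the others by $R_l$ times an independent uniform point of $\Delta^{(l-1)}$. Let $Q_l$ be this matrix divided by $m$. Then $Q_k$ is uniform on $\mathcal P_n$, and $Q_1=M/m$.

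Let $l\ge2$, and condition on the positions and values of the first $k-l$ cells. The other cells form a uniform element of $\mathcal C_{R_l,l}$. If $R_l\ge l$, the corresponding slice of $S$, rescaled to $\Delta^{(l-1)}$, has format $(d,s)$, and Lemma 5 compares $Q_{l-1}$ with $Q_l$. Hence

$$|\mathbb P(Q_{l-1}\in S)-\mathbb P(Q_l\in S)|\le Cs\sqrt l\;\mathbb E\frac1{R_l+l-1}+\mathbb P(R_l<l).$$

The conditional probability that the next cell is empty is $(l-1)/(R_l+l-1)$. Its expectation is the probability that a given cell is empty, namely $(k-1)/(m+k-1)\le1/\lambda$. So the first term is at most $Cs/(\lambda\sqrt l)$.

For $l<k$, any prescribed values in $l$ given cells are at most as likely as $l$ zeros, whose probability is $\prod_{j=1}^l\frac{k-j}{m+k-j}\le\lambda^{-l}$. There are $\binom{2l-1}{l}\le4^l$ choices of values with sum less than $l$. Thus $\mathbb P(R_l<l)\le(4/\lambda)^l$. This also holds for $l=k$, because $R_k=m\ge k$.

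Summing over $l=2,\dots,k$ gives $Cs\sqrt k/\lambda=Cs\,n^3/m$. ∎

**Example 3.** The bound on the format cannot be dropped. For the semi-algebraic function $\sigma(P)=-\min_iP_i$, we have $\rho_{\sigma,n}(0)=1$, while

$$\varrho^0_{\sigma,n,m}(0)=\prod_{j=1}^{k-1}\frac{m-j}{m+j}\le e^{-k(k-1)/m}.$$

The difference tends to $1$ whenever $m=o(n^4)$.

## 4 A Matching Lower Bound

### 4.1 Coupling Confusion and Probability Matrices

Let $X=(X_1,\dots,X_k)$, $\Sigma=\sum_iX_i$, and $\Pi=X/\Sigma$. Given $X$, let $G_1,\dots,G_k$ be independent Poisson variables with means $\lambda X_i$, and set

$$W_i=\frac{G_i+a}{\lambda+a}.$$

The pairs $(X_i,G_i)$ are independent, and each $G_i$ is geometric: $\mathbb P(G_i=r)=\lambda^r/(1+\lambda)^{r+1}$.

We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation conditional on $\sum_iG_i=m$. Given $X$, this sum is Poisson with mean $\lambda\Sigma$. It follows that, under $\mathbb P_*$:

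- $G$ is uniform on $\mathcal M_{n,m}$, and $W/k=T_a(G)$;
- $\Pi$ is uniform on $\mathcal P_n$ and, given $\Pi$, $G$ is multinomial with parameters $m$ and $\Pi$;
- $\Sigma$ has the gamma law of shape $k+m$ and rate $1+\lambda$, with mean $k$ and variance $k/(1+\lambda)$.

We compare the unconditioned laws of $W_1$ and $X_1$ through

$$\mu_j=\mathbb E\,L_j(W_1),\qquad\mu=(\mu_2,\dots,\mu_d).\tag{5}$$

Since $G_1$ has mean $\lambda$ and variance $\lambda(\lambda+1)$,

$$\mu_1=0,\qquad\mu_2=\frac12\Big(\frac{\lambda(\lambda+1)}{(\lambda+a)^2}-1\Big).\tag{6}$$

The $r$-th factorial moment of $G_1$ is $r!\lambda^r$, so each moment of $W_1$ is bounded uniformly in $\lambda\ge1$ and $a\in[0,1]$. Also, $\mathbb E(W_1-X_1)^2=(\lambda+a^2)/(\lambda+a)^2\le1/\lambda$. Since $(L_j(w)-L_j(x))^2\le C|w-x|(1+w+x)^{2d}$ for $w,x\ge0$, the Cauchy–Schwarz inequality gives

$$\|L_j(W_1)-L_j(X_1)\|\le C\lambda^{-1/4}\qquad(1\le j\le d).\tag{7}$$

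The next lemma transfers second-moment estimates from $\mathbb P$ to $\mathbb P_*$.

**Lemma 6.** *Let $k\ge2(d+1)$. If $F$ is a sum of square-integrable functions, each depending on at most $d$ of the pairs $(X_i,G_i)$, then $\mathbb E_*F^2\le C\,\mathbb EF^2$.*

*Proof.* The Hoeffding decomposition [6] writes $F=\sum_{|A|\le d}F_A$, where the terms are orthogonal and $F_A$ depends only on the pairs indexed by $A$. Split the cells into $d+1$ blocks of almost equal size. Every $A$ misses some block. Grouping the terms accordingly gives $F=F_0+\dots+F_d$, where $F_b$ does not depend on block $b$ and $\mathbb EF_b^2\le\mathbb EF^2$.

If $N_b$ is the sum of the $G_i$ in block $b$, then independence gives

$$\mathbb E_*F_b^2\le\frac{\max_r\mathbb P(N_b=r)}{\mathbb P(\sum_iG_i=m)}\,\mathbb EF_b^2 .$$

The characteristic function of $G_1$ has modulus $(1+4\lambda(\lambda+1)\sin^2(\theta/2))^{-1/2}$. For a block of size $l\ge2$, Fourier inversion and Bernoulli's inequality bound the numerator by

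$$\frac1{2\pi}\int_{\mathbb R}\frac{d\theta}{1+2l\lambda^2\theta^2/\pi^2}\le\frac C{\lambda\sqrt k}.$$

By Stirling's formula, the denominator satisfies

$$\frac k{m+k}\binom{m+k}m\frac{m^mk^k}{(m+k)^{m+k}}\ge\frac1{C\lambda\sqrt k}.$$

The triangle inequality in $L^2(\mathbb P_*)$ completes the proof. ∎

### 4.2 Additive Measures

**Lemma 7.** *Fix a unit vector $v=(v_2,\dots,v_d)$ and a real number $\beta$. Let $f=\sum_{j=2}^dv_jL_j$ and $g=f+\beta L_1$. For a set $I$ of at least $k-n$ cells, put*

$$Z(P)=\frac1n\sum_{i\in I}g(kP_i).$$

*As $n\to\infty$, with arbitrary $\lambda\ge1$ and $a\in[0,1]$, $Z(\Pi)$ converges in law to a standard normal variable and, under $\mathbb P_*$,*

$$Z(T_a(G))=Z(\Pi)+\frac{|I|}n\langle v,\mu\rangle+O_{\mathbb P}(\lambda^{-1/4}).$$

*Proof.* We first work under $\mathbb P$. We have $k\Pi=\theta X$, where $\theta-1=\Sigma^{-1}\sum_{i=1}^kL_1(X_i)=O_{\mathbb P}(1/n)$. By Eq. 1, $\mathbb E[X_1g'(X_1)]=-\beta$. A Taylor expansion in $\theta$ and the law of large numbers give

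$$Z(\Pi)=\frac1n\sum_{i\in I}g(X_i)-\frac\beta n\sum_{i=1}^kL_1(X_i)+o_{\mathbb P}(1)=\frac1n\sum_{i\in I}f(X_i)+o_{\mathbb P}(1).$$

The second equality holds because at most $n$ cells lie outside $I$. Since $f(X_1)$ has mean $0$ and variance $1$, the first claim follows.

The variable

$$\frac1n\sum_{i\in I}\big(g(W_i)-g(X_i)-\langle v,\mu\rangle\big)$$

is a sum of independent centred terms. By Eq. 7, its $L^2$ norm is $O(\lambda^{-1/4})$ under $\mathbb P$. By Lemma 6, the same holds under $\mathbb P_*$.

Under $\mathbb P_*$, we also have $\Sigma/k-1=O_{\mathbb P}((k\lambda)^{-1/2})$ and $\sum_i(1+k\Pi_i)^d=O_{\mathbb P}(k)$. Since $X=(\Sigma/k)\,k\Pi$, the mean value theorem gives

$$\frac1n\sum_{i\in I}g(X_i)=Z(\Pi)+O_{\mathbb P}(\lambda^{-1/2}).$$

The two estimates prove the second claim. ∎

Suppose that $g$ is strictly increasing on $[0,\infty)$ and that $I$ consists of the off-diagonal cells. For $q=g-g(0)$, the proper measure $\sigma_q$ is then a strictly decreasing function of $Z$. So every event $\{Z>z\}$ is a sublevel set of $\sigma_q$.

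**Theorem 8.** *There is an absolute constant $C_0$ such that, for all $d\ge2$, $s\ge1$, $n\ge2$, and $m\ge n^2$,*

$$D^0_{d,s}(n,m)\ge\frac1{C_0}\min\Big\{1,\frac{n^3}m\Big\}.$$

*The bound already holds for one of the two proper measures $\sigma_x$ and $\sigma_{x^2/2}$.*

*Proof.* Put $\tau=n^3/m=n/\lambda$. If the claim fails, there is a sequence of pairs $(n,m)$ along which both measures have error $o(\min\{1,\tau\})$. After passing to a subsequence, one of the following cases holds.

*Case 1: $n$ is constant.* The measure $\sigma_x$ is a strictly increasing function of the trace, so it takes at most $m+1$ values on $\mathcal M_{n,m}$. Thus $\varrho^0_{\sigma_x,n,m}$ has a jump of size at least $1/(m+1)$, while $\rho_{\sigma_x,n}$ is continuous. The error is at least $1/(2m+2)\ge\tau/(4n^3)$, a contradiction.

In the other cases, $n\to\infty$ and we use $\sigma_{x^2/2}$. It corresponds to $g=L_2-2L_1=x^2/2-1$. By Eq. 6, the shift in Lemma 7 is $(1-1/n)\tau/2$.

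*Case 2: $\tau\to\tau_0\in(0,\infty]$.* If $\tau_0$ is finite, then $\lambda\to\infty$, and the error on the set $\{Z>\tau_0/4\}$ tends to $\Psi(\tau_0/2)>0$. If $\tau_0=\infty$, the remainder in Lemma 7 is $O_{\mathbb P}(1)$, and the error on $\{Z>\tau/4\}$ tends to $1$. Both are contradictions.

*Case 3: $\tau\to0$.* We work under $\mathbb P_*$ and write $G/m=\Pi+\xi$. Then

$$\eta:=Z(G/m)-Z(\Pi)=n^3\sum_{i\in I}\Big(\Pi_i\xi_i+\frac{\xi_i^2}2\Big),\qquad\mathbb E_*[\eta\mid\Pi]=\frac\tau2\sum_{i\in I}\Pi_i(1-\Pi_i).$$

The last sum lies in $[0,1]$ and tends to $1$ in probability.

Given $\Pi$, the vector $\xi$ is the average of $m$ independent centred vectors of norm at most $\sqrt2$. Hence $\mathbb E_*|\xi|^4\le12/m^2$. Moreover,

$$\mathbb E_*\Big(\sum_{i\in I}\Pi_i\xi_i\Big)^2\le\frac1m\,\mathbb E\sum_i\Pi_i^3\le\frac6{k^2m}.$$

So $\mathbb E_*\eta^2=O(\tau/n+\tau^2)=o(\tau)$. Taylor's formula and the first claim of Lemma 7 now give

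$$\mathbb E_*\Phi(Z(G/m))-\mathbb E_*\Phi(Z(\Pi))=\frac\tau2\int_{\mathbb R}\Phi'(z)^2dz+o(\tau)=\frac\tau{4\sqrt\pi}+o(\tau).$$

The left side equals $\int\big(\mathbb P_*(Z(G/m)>z)-\mathbb P_*(Z(\Pi)>z)\big)\Phi'(z)\,dz$. It is therefore at most the error of $\sigma_{x^2/2}$, again a contradiction. ∎

The cubic threshold also occurs for a classical measure.

**Example 4.** Let $r$ and $r'$ be the vectors of the row and column sums of $P$. The scale-invariant adjusted Rand index [12],

$$\mathit{AR}(P)=\frac{|P|^2-|r|^2|r'|^2}{(|r|^2+|r'|^2)/2-|r|^2|r'|^2},$$

has format $(4,2)$. Let $n\to\infty$ with $n^3/m\to\tau\in(0,\infty)$, and let $u=(1/n,\dots,1/n)$.

The row sums of $X$ are independent, with mean $n$, variance $n$, and fourth central moment $O(n^2)$. Thus $n^2|r-u|^2\to1$ in probability for $P=\Pi$. The same holds for $P=G/m$ under $\mathbb P_*$, because multinomial sampling changes $r$ by at most $1/m$ in mean square. In both cases, $n|r|^2=1+(1+o_{\mathbb P}(1))/n$, and likewise for $r'$.

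Take $Z$ as in Lemma 7, with $g=x^2/2-1$ and all the cells. Then $k|P|^2=2+2Z/n$, and substitution gives $n(n\,\mathit{AR}-1)=2Z-2+o_{\mathbb P}(1)$ under both laws. Lemma 7 yields

$$\sup_c\big|\varrho^0_{\mathit{AR},n,m}(c)-\rho_{\mathit{AR},n}(c)\big|\to\Psi(\tau/2).$$

For $m=n^3$, the limit is about $0.197$.

## 5 The Exact Worst-Case Error

Lemma 7 shows that an additive measure can detect a shift of size $n|\mu|$. The next theorem states that, asymptotically, no measure of bounded format and the same degree detects more.

**Theorem 9.** *Fix $d\ge2$ and $s\ge1$, and let $\mu$ be as in Eq. 5. If $n\to\infty$ and $m/n^2\to\infty$, then, uniformly in $a\in[0,1]$,*

$$D^a_{d,s}(n,m)=\Psi(n|\mu|)+o(1).$$

*The same formula holds when the supremum is restricted to the proper measures $\sigma_q$ with $\deg q\le d$.*

*Proof.* It suffices to consider sequences of triples $(n,m,a)$ along which $n|\mu|\to b\in[0,\infty]$, and we may pass to further subsequences. The upper bound is proved in Appendix A.

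For the lower bound, we may assume that $b>0$ and that $\mu/|\mu|$ converges. Let $v$ be its limit or the opposite of its limit, chosen so that $f=\sum_jv_jL_j$ has a positive leading coefficient. Then $f'$ is bounded below on $[0,\infty)$. So $g=f+\beta L_1$ is strictly increasing there for a sufficiently negative $\beta$.

Take $q=g-g(0)$, and let $I$ be the set of the off-diagonal cells. The shift in Lemma 7 tends to $\pm b$, and the remainder tends to $0$. If $b$ is finite, the error of $\sigma_q$ on the set $\{Z>\pm b/2\}$ tends to $\Psi(b)$. If $b=\infty$, the error tends to $1$ when the threshold is half of the shift. ∎

### 5.1 Evaluating $\mu$

**Lemma 10.** *Let $\varepsilon=1/2-a$. For $2\le j\le d$, as $\lambda\to\infty$ and uniformly in $a\in[0,1]$,*

$$\mu_j=\frac\varepsilon\lambda-\frac{j+1}{24\lambda^2}+O\Big(\frac{|\varepsilon|}{\lambda^2}+\frac1{\lambda^3}\Big).$$

*Proof.* Put $h=1/(\lambda+a)$ and $u=t/(1-t)$, for complex $t$ with $|t|\le1/4$. The generating function of the geometric law gives

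$$\frac1{\mathbb Ee^{-uW_1}}=e^{ahu}\big(1+\lambda-\lambda e^{-hu}\big)=e^{-\varepsilon hu}\Big(\cosh\frac{hu}2+\Big(\frac2h+2\varepsilon\Big)\sinh\frac{hu}2\Big).$$

The right side is $1+u-\varepsilon hu^2+h^2(3u^2+u^3)/24+O(\varepsilon^2h^2+h^3)$. By Eq. 1,

$$1+\sum_{j\ge1}\mu_jt^j=(1+u)\,\mathbb Ee^{-uW_1}=1+\varepsilon h\frac{t^2}{1-t}-\frac{h^2}{24}\Big(\frac{3t^2}{1-t}+\frac{t^3}{(1-t)^2}\Big)+O(\varepsilon^2h^2+h^3).$$

The error is uniform on the disc, so Cauchy's estimate lets us compare the coefficients of $t^j$. The claim follows because $h=1/\lambda+O(\lambda^{-2})$. ∎

### 5.2 Optimal Pseudo-Counts

**Corollary 11.** *Fix $d\ge2$ and $s\ge1$, and let $n\to\infty$ and $m/n^2\to\infty$.*

*(i) For every fixed $a\in[0,1]\setminus\{1/2\}$,*

$$D^a_{d,s}(n,m)=\Psi\Big(\Big|\frac12-a\Big|\sqrt{d-1}\;\frac{n^3}m\Big)+o(1).$$

*(ii) For $a=1/2$,*

$$D^{1/2}_{d,s}(n,m)=\Psi\Big(\Big(\sum_{j=2}^d(j+1)^2\Big)^{1/2}\frac{n^5}{24\,m^2}\Big)+o(1).$$

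*(iii) For the best pseudo-count,*

$$\inf_{a\in[0,1]}D^a_{d,s}(n,m)=\Psi\Big(\sqrt{\frac{d(d-1)(d-2)}{12}}\;\frac{n^5}{24\,m^2}\Big)+o(1).$$

*Up to $o(1)$, the infimum is attained by $a=\sqrt{\lambda(\lambda+1)}-\lambda$ when $d=2$, and by $a=\frac12-\frac{d+4}{48\lambda}$ when $d\ge3$.*

*Proof.* We have $\Psi((1+o(1))b)=\Psi(b)+o(1)$ uniformly in $b\ge0$. So, by Theorem 9, it suffices to find $|\mu|$ up to a factor $1+o(1)$. Parts (i) and (ii) follow directly from Lemma 10.

For $d=2$, the pseudo-count in (iii) gives $\mu=0$ by Eq. 6.

For $d\ge3$, let $w=(w_2,\dots,w_d)$ with $w_j=\varepsilon/\lambda-(j+1)/(24\lambda^2)$. The numbers $j+1$, for $2\le j\le d$, have mean $(d+4)/2$, and their squared deviations from it sum to $d(d-1)(d-2)/12$. Hence $|w|$ is least at $\varepsilon=(d+4)/(48\lambda)$, where it equals

$$\frac1{24\lambda^2}\sqrt{\frac{d(d-1)(d-2)}{12}}.$$

In particular, $\lambda^{-2}=O(|w|)$, and so $|\varepsilon|/\lambda=O(|w|)$. Lemma 10 then gives $|\mu|=(1+O(1/\lambda))|w|$ uniformly in $a$, which proves (iii). ∎

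For the original indices, where $a=0$, all the components of $\mu$ are asymptotic to $1/(2\lambda)$. The proof of Theorem 9 therefore shows that one polynomial is extremal throughout the regime:

$$q(x)=(-1)^d\sum_{j=2}^d\big(L_j(x)-1\big)+Ax,$$

where $A$ is any constant large enough to make $q$ strictly increasing on $[0,\infty)$.

**Example 5.** Let $d=2$ and $m\sim n^{5/2}$, with $n\to\infty$. Without pseudo-counts, the worst-case error tends to $1$. With $a=1/2$, it tends to $\Psi(1/8)\approx0.050$. With $a=\sqrt{\lambda(\lambda+1)}-\lambda$, it tends to $0$.

## 6 Conclusion

For measures of a fixed format $(d,s)$ with $d\ge2$, and for $m\ge n^2$, the two significativity indices are uniformly close if and only if $m$ is large compared with $n^3$. When $n$ and $m/n^2$ grow, the worst-case error is determined by $d-1$ Laguerre moments of a single cell, and proper additive measures attain it. In that regime, pseudo-counts in $[0,1]$ can remove the error for $d=2$. For $d\ge3$, they can lower the threshold to $n^{5/2}$ and no further.

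These are worst-case results, and a particular measure, such as Cohen's $\kappa$, may converge sooner. They do not cover information agreement, whose definition involves logarithms. We have also given no rate for the $o(1)$ term in Theorem 9. The best dependence on $d$ in Theorem 2 remains open: Corollary 11(i) shows that the constant must grow at least as fast as $\sqrt d$.

## References

[1] F. J. Anscombe. On estimating binomial response relations. *Biometrika*, 43:461–464, 1956.

[2] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

[3] A. Casagrande, F. Fabris, R. Girometti, and R. Pagliarini. Significativity indices for agreement values. *Statistics and Computing*, 2025. doi:10.1007/s11222-025-10728-1; arXiv:2504.15325.

[4] J. Cohen. A coefficient of agreement for nominal scales. *Educational and Psychological Measurement*, 20:37–46, 1960.

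[5] H. Davenport. On a principle of Lipschitz. *Journal of the London Mathematical Society*, 26:179–183, 1951.

[6] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

[7] C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14:35–50, 1994.

[8] J. B. S. Haldane. The estimation and significance of the logarithm of a ratio of frequencies. *Annals of Human Genetics*, 20:309–311, 1956.

[9] L. Holst. A unified approach to limit theorems for urn models. *Journal of Applied Probability*, 16:154–162, 1979.

[10] D. M. Kane. A small PRG for polynomial threshold functions of Gaussians. In *FOCS*, 2011. arXiv:1104.1209.

[11] T. M. Lê and K.-H. Nguyen-Dang. Computing intrinsic volumes of sublevel sets and applications. arXiv:2510.24001, 2025.

[12] L. C. Morey and A. Agresti. The measurement of classification agreement: an adjustment to the Rand statistic for chance agreement. *Educational and Psychological Measurement*, 44:33–37, 1984.

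[13] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171:295–341, 2010.

[14] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.

[15] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

## A Proof of the Upper Bound in Theorem 9

We use the coupling of Section 4.1. The plan is to replace the cells $W_i$ by continuous variables with the same first $d$ moments. Their joint law can then be compared with that of $X$ in total variation.

For $\alpha\in\mathbb N^k$, let $L_\alpha(x)=\prod_iL_{\alpha_i}(x_i)$, and call $\{i\mid\alpha_i>0\}$ the *support* of $\alpha$. Let $\mathcal H$ be the space of the polynomials of degree at most $d$ in $k$ variables, with norm $\|p\|=\|p(X)\|$. The $L_\alpha$ with $\sum_i\alpha_i\le d$ form an orthonormal basis of $\mathcal H$, and at most $2^d$ of them share a support.

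Define a linear map $\mathsf B$ on $\mathcal H$ by

$$\mathsf BL_\alpha=\prod_{i:\,\alpha_i>0}\big(L_{\alpha_i}(x_i)+\mu_{\alpha_i}\big).$$

In each variable, $\mathsf B$ fixes $1$ and sends $L_j$ to $L_j+\mu_j$. It is therefore invertible, and its inverse is obtained by changing the signs of the $\mu_j$. We write $\hat p=\mathsf Bp$.

**Lemma 12.** *Let $(X_i,V_i)$, for $1\le i\le k$, be independent and identically distributed pairs. Suppose that $\mathbb EL_j(V_1)=\mu_j$ and $\|L_j(V_1)-L_j(X_1)\|\le\delta\le1$ for $1\le j\le d$. Then, for every $p\in\mathcal H$,*

$$\|p(V)-\hat p(X)\|\le C\delta\|\hat p\|.$$

*Proof.* Write $\hat p=\sum_\alpha c_\alpha L_\alpha$. Since $p=\mathsf B^{-1}\hat p$, we have $p(V)-\hat p(X)=\sum_\alpha c_\alpha\eta_\alpha$, where

$$\eta_\alpha=\prod_{i:\,\alpha_i>0}\big(L_{\alpha_i}(V_i)-\mu_{\alpha_i}\big)-\prod_{i:\,\alpha_i>0}L_{\alpha_i}(X_i).$$

All the factors are centred, so terms with different supports are orthogonal. Corresponding factors of the two products have norm at most $2$ and are within $\delta$ of each other in $L^2$. Telescoping and independence give $\|\eta_\alpha\|\le d2^d\delta$. Hence

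$$\|p(V)-\hat p(X)\|^2\le2^d(d2^d\delta)^2\sum_\alpha c_\alpha^2.\qquad∎$$

The total $\Sigma$ has different laws under $\mathbb P$ and $\mathbb P_*$, and $\mathsf B$ does not preserve homogeneity. The next lemma shows that this does not matter.

**Lemma 13.** *Let $n\to\infty$ with $n|\mu|$ bounded. For each $n$, let $p\in\mathcal H$ be homogeneous of degree $d$, with $\|\hat p\|=1$. Then $\hat p(X)-\hat p(k\Pi)\to0$ in probability, under both $\mathbb P$ and $\mathbb P_*$.*

*Proof.* For $1\le j\le d$, let $\mathsf A_{j,i}$ send $L_\alpha$ to $L_{\alpha-je_i}$ if $\alpha_i=j$, and to $0$ otherwise. Put $\mathsf A_j=\sum_i\mathsf A_{j,i}$. Operators with different $i$ commute, and $\mathsf A_{j,i}\mathsf A_{j',i}=0$ for all $j,j'$. Thus all these operators commute, and

$$\mathsf B=\prod_i\Big(1+\sum_j\mu_j\mathsf A_{j,i}\Big)=\exp\Big(\sum_j\mu_j\mathsf A_j\Big).$$

The matrix of $\mathsf A_j$ has entries in $\{0,1\}$, with at most $d$ ones in each column and at most $k$ in each row. Its operator norm is therefore at most $\sqrt{dk}=n\sqrt d$. Since $\mu_1=0$ and $n|\mu|$ is bounded, both $\mathsf B$ and $\mathsf B^{-1}$ have norm $O(1)$.

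Let $\mathsf R=\sum_ix_i\partial_i$. By Eq. 1, $\mathsf R=\mathsf N-\mathsf A_1$, where

$$\mathsf NL_\alpha=\Big(\sum_i\alpha_i\Big)L_\alpha-\sum_{i:\,\alpha_i\ge2}\alpha_iL_{\alpha-e_i}.$$

The operator $\mathsf N$ preserves supports, so it is block diagonal with blocks of bounded size and bounded entries. Hence $\mathsf N$ has norm at most $C$, and $\mathsf R$ has norm at most $Cn$.

Homogeneity gives $\mathsf Rp=dp$, and $\mathsf A_1$ commutes with $\mathsf B$. Therefore

$$\mathsf R\hat p=d\hat p+(\mathsf N-\mathsf B\mathsf N\mathsf B^{-1})\hat p,$$

and so $\|\mathsf R\hat p\|=O(1)$. Since $\hat p(e^tx)=\sum_{r\ge0}t^r\mathsf R^r\hat p(x)/r!$, for every fixed $A\ge1$ we obtain

$$\Big\|\sup_{|t|\le2A/n}|\hat p(e^tX)-\hat p(X)|\Big\|\le\sum_{r\ge1}\frac{(2A/n)^r(Cn)^{r-1}}{r!}\,\|\mathsf R\hat p\|=O(1/n).\tag{8}$$

Define

$$\omega(\Pi)=\sup_{|t|\le A/n}|\hat p(e^tk\Pi)-\hat p(k\Pi)|,\qquad\Omega=\{|\ln(\Sigma/k)|\le A/n\}.$$

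On $\Omega$, $\omega(\Pi)$ is at most twice the supremum in Eq. 8. Under $\mathbb P$, the event $\Omega$ is independent of $\Pi$, and its probability tends to $2\Phi(A)-1>1/2$. It follows that $\|\omega(\Pi)\|=O(1/n)$. This also holds under $\mathbb P_*$, where $\Pi$ has the same law.

On $\Omega$, we have $|\hat p(X)-\hat p(k\Pi)|\le\omega(\Pi)$. Under both laws, $\Sigma$ has mean $k$ and variance at most $k$. So the upper limit of the probability that $\Omega$ fails is at most $A^{-2}$. Letting $A\to\infty$ proves the lemma. ∎

*Proof of the upper bound in Theorem 9.* The case $b=\infty$ is trivial, so let $n|\mu|\to b<\infty$. Put $\bar\mu=(0,0,\mu_2,\dots,\mu_d)$, indexed from $0$ to $d$. After passing to a subsequence, $n\bar\mu\to w$ with $|w|=b$.

*A continuous law with the same moments.* Fix $H>0$, and let

$$K_H=\Big(\int_0^HL_j(x)L_{j'}(x)e^{-x}dx\Big)_{0\le j,j'\le d}.$$

This matrix is positive definite and tends to the identity as $H\to\infty$. Set

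$$\psi=\mathbf 1_{[0,H]}\sum_{j=0}^d(K_H^{-1}\bar\mu)_jL_j .$$

Then $\mathbb E[\psi(X_1)L_j(X_1)]=\bar\mu_j$ for $0\le j\le d$, and

$$\sup|\psi|=O(1/n),\qquad k\,\mathbb E\psi(X_1)^2\to b_H^2:=w^{\mathsf T}K_H^{-1}w .$$

For large $n$, $(1+\psi(x))e^{-x}$ is a probability density on $(0,\infty)$. Let $V_i$ have this density, so that $\mathbb EL_j(V_i)=\mu_j$ for $1\le j\le d$. Couple each $V_i$ maximally with $X_i$, independently over $i$. Then $\mathbb P(V_i\ne X_i)=O(1/n)$, and each moment of $V_i$ is bounded. By the Cauchy–Schwarz inequality, Lemma 12 applies to $V$ with $\delta\to0$.

*Comparing signs.* For each $n$, let $S\subseteq\mathcal P_n$ be any set of format $(d,s)$. Let $p$ be one of its non-zero homogeneous polynomials, scaled by a positive constant so that $\|\hat p\|=1$.

Under $\mathbb P$, Lemmas 12 and 13 give

$$p(V)=\hat p(X)+o_{\mathbb P}(1)=\hat p(k\Pi)+o_{\mathbb P}(1).\tag{9}$$

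By Eq. 7, Lemma 12 also applies to $W$ with $\delta\to0$. The difference $p(W)-\hat p(X)$ is a sum of terms that each depend on at most $d$ cells. So Lemmas 6 and 13 give, under $\mathbb P_*$,

$$p(W)=\hat p(X)+o_{\mathbb P}(1)=\hat p(k\Pi)+o_{\mathbb P}(1).\tag{10}$$

By Theorem 1 and Eq. 9, $\limsup_n\mathbb P(|\hat p(k\Pi)|\le\varepsilon)\le C\varepsilon^{1/d}$ for every $\varepsilon>0$. The same holds under $\mathbb P_*$. Thus, with probability tending to $1$, $p(V)$ has the sign of $\hat p(k\Pi)$ under $\mathbb P$, and $p(W)$ has the sign of $\hat p(k\Pi)$ under $\mathbb P_*$.

By a union bound, this holds simultaneously for the at most $s$ polynomials that describe $S$. Since they are homogeneous and $\Pi$ has the same law under $\mathbb P$ and $\mathbb P_*$,

$$\mathbb P_*\big(T_a(G)\in S\big)=\mathbb P\Big(V\big/\sum_iV_i\in S\Big)+o(1).\tag{11}$$

*Total variation.* The probability on the right of Eq. 11 differs from $\mathbb P(X/\Sigma\in S)$ by at most the total variation distance between the laws of $V$ and $X$. This distance is $\mathbb E(1-\Lambda)_+$, where $\Lambda=\prod_i(1+\psi(X_i))$. We have

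$$\ln\Lambda=\sum_i\psi(X_i)-\frac12\sum_i\psi(X_i)^2+O(1/n).$$

By the central limit theorem for triangular arrays and Chebyshev's inequality, $\ln\Lambda$ converges in law to $b_H\zeta-b_H^2/2$, where $\zeta$ is standard normal. Hence

$$\mathbb E(1-\Lambda)_+\to\mathbb E\big(1-e^{b_H\zeta-b_H^2/2}\big)_+=\Phi(b_H/2)-\Phi(-b_H/2)=\Psi(b_H).$$

The sets $S$ were arbitrary, so $\limsup_nD^a_{d,s}(n,m)\le\Psi(b_H)$. As $H\to\infty$, $b_H$ tends to $b$, which proves the bound. ∎
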